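# A Short Proof of Uniqueness and Rapid Mixing in the Bipartite Hardcore Model below the One-Sided Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the hardcore model on an $n$-vertex bipartite graph whose degrees are at most $\Delta\ge3$ on one side and arbitrary on the other. Let the fugacity satisfy $\lambda\le(1-\delta)\lambda_c(\Delta)$, where $\delta\in(0,1)$ and $\lambda_c(\Delta)$ is the tree-uniqueness threshold. Chen, Liu and Yin (FOCS 2023) proved three results in this regime: the two-step tree recursion contracts at all its fixpoints, there is a nearly linear time sampler, and the Glauber dynamics mixes in nearly cubic time. The last two descriptions treat $\Delta,\lambda,\delta$ as fixed.

We give a short proof of all three. The first follows from the tangency of a convex and a concave function of one variable. The other two follow from a covariance inequality for increasing functions. Beyond calculus and basic coupling, we use only the FKG inequality.

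The proof also improves the bounds. In the same regime, the Glauber dynamics mixes from every initial state in $e^{O(1/\delta)}\Delta\,n\log(2n/\min\{1,\lambda\})$ steps.

## 1 Introduction

A basic question in approximate counting is whether the independent sets of a bipartite graph can be approximately counted in polynomial time. This problem is known as #BIS [DGGJ04]. Its weighted version concerns the *hardcore model*, which for a graph $G$ and a fugacity $\lambda>0$ is the distribution
$$\mu(I)\propto\lambda^{|I|},\qquad I\text{ an independent set of }G.$$
On general graphs of fixed maximum degree $\Delta\ge3$, the complexity of the model changes at
$$\lambda_c(\Delta):=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}.$$
The partition function can be approximated efficiently below this value [Wei06], but not above it unless NP = RP [Sly10, SS14, GŠV16]. On bipartite graphs the problem is #BIS-hard above $\lambda_c(\Delta)$ [CGG+16].

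For a bipartite graph $G=((L,R),E)$, efficient algorithms need the degree bound only on $L$. Liu and Lu [LL15] discovered this for $\lambda=1$ and $\Delta\le5$. Chen, Liu and Yin [CLY23] extended it to all $\lambda<\lambda_c(\Delta)$. Their proof begins with a long study of implicitly defined fixpoints. It then passes through spectral and entropic independence, the field dynamics, a coupling in a subcritical regime, and several comparisons of Markov chains. How much of this is needed?

In this work we replace that route by two direct arguments.

**Uniqueness by a tangent line.** The uniqueness condition of [CLY23] allows any positive real branching number on the side $R$. As a result, every point at which one needs contraction corresponds to a fixpoint for some branching number. Uniqueness and contraction are therefore the same statement, namely that a concave function lies below a convex one. At $\lambda_c(\Delta)$ the two functions are tangent.

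**Mixing by covariance decay.** The bipartite hardcore model is monotone. To bound its mixing time, it suffices to control the covariance of an increasing function with one fixed linear statistic. We follow this covariance as the fugacity on $L$ grows to infinity. The FKG inequality lets us bound its derivative term by term, which gives a scalar differential inequality.

**One chain for both algorithmic results.** For fixed $\Delta\ge3$ and fixed $0<\lambda<\lambda_c(\Delta)$, the resulting mixing time is $O(n\log n)$. The standard Glauber dynamics is thus itself the fast sampler, and no auxiliary chain has to be designed or simulated.

## 2 Main results and technical overview

Throughout, $G=((L,R),E)$ has vertex set $V=L\cup R$ with $n=|V|$. Every vertex of $L$ has degree at most $\Delta=d+1$, an integer at least $2$. Degrees in $R$ are arbitrary. For $\Delta\ge3$ we have the elementary bound
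$$\lambda_c(\Delta)=\frac1{d-1}\Bigl(1+\frac1{d-1}\Bigr)^{d}\le\frac4{d-1}.\tag{1}$$
We use the notion of uniqueness from [CLY23].

**Definition 1.** Let $\delta\in[0,1)$ and $\lambda>0$. The pair $(\lambda,d)$ is *$\delta$-unique* if, for every real $w>0$, every fixpoint $x>0$ of
$$F(x):=\lambda\bigl(1+\lambda(1+x)^{-w}\bigr)^{-d}$$
satisfies $F'(x)\le1-\delta$.

**Theorem 2.** *Let $\Delta\ge3$ and $\delta\in[0,1)$. If $0<\lambda\le(1-\delta)\lambda_c(\Delta)$, then $(\lambda,d)$ is $\frac{\delta}{10}$-unique.*

To state the algorithmic results, for $\delta,\varepsilon\in(0,1)$ put
$$\kappa:=\frac{\Delta\lambda(1+\lambda)^{d/2}}{\delta},\qquad \tau:=2\Delta(1+\lambda)^{2\Delta+1}e^{2\kappa},\qquad T:=\left\lceil\tau n\log\frac{(1+\Delta\lambda)\,n}{\min\{1,\lambda\}\,\varepsilon}\right\rceil .$$
Running times charge unit cost for picking a uniform vertex or tossing a biased coin.

**Theorem 3.** *Let $\Delta\ge2$ and $\delta,\varepsilon\in(0,1)$, and let $(\lambda,d)$ be $\delta$-unique. Then $\mu$ can be sampled within total variation distance $\varepsilon$ in time $O(\Delta T)$. Moreover $\tau\le\Delta e^{O(C/\delta)}$, where $C=1$ for $\Delta\ge3$ and $C=(1+\lambda)^{3/2}$ for $\Delta=2$.*

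The *Glauber dynamics* picks a uniformly random vertex of $V$ and resamples its state from $\mu$ conditioned on all other vertices. Its mixing time $t_{\rm mix}(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\mu$ from the worst initial state.

**Theorem 4.** *Under the assumptions of Theorem 3, $t_{\rm mix}(\varepsilon)\le T$. Consequently, if $\Delta\ge3$, $\delta,\varepsilon\in(0,1)$ and $0<\lambda\le(1-\delta)\lambda_c(\Delta)$, then*
$$t_{\rm mix}(\varepsilon)\le e^{O(1/\delta)}\,\Delta\,n\log\frac{2n}{\min\{1,\lambda\}\,\varepsilon}.$$

The implied constants in both theorems are absolute.

**Remark 5.** Theorem 2 is [CLY23, Theorem 2]. The bounds in [CLY23, Theorems 3 and 5] are, respectively,
$$n\,B^{O(C'/\delta)}\log^2\frac1\varepsilon\qquad\text{and}\qquad B^{O(C'/\delta)}\,n^2\Bigl(n\log\frac{1+\lambda}{\min\{1,\lambda\}}+\log\frac1\varepsilon\Bigr).$$
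Here $B=\Delta\log n/\lambda$, while $C'$ is an absolute constant for $\Delta\ge3$ and equals $(1+\lambda)^{10}$ for $\Delta=2$.

We read these asymptotic expressions with $n\ge3$, $\varepsilon\le1/2$, and $B$ replaced by $\max\{e,B\}$. Some such convention is needed, since otherwise the first expression can be arbitrarily small. Each of $\Delta$, $\log n$ and $1/\lambda$ is then at most $(1+\lambda)B$. Hence $\Delta T\le nB^{O(C/\delta)}\log(1/\varepsilon)$, and Theorems 3 and 4 imply both bounds, including the case $\Delta=2$.

We now state the four lemmas that make up the proof, and deduce Theorems 3 and 4 from them.

### 2.1 Tree-uniqueness as an inequality in one variable

For $x>0$ and $0<y\le\log(1+\lambda)$, define
$$\ell(x):=\frac{(1+x)\log(1+x)}{x},\qquad g(y):=(1-e^{-y})\log\frac{\lambda}{e^y-1},\qquad g(0):=0.$$

**Lemma 6.** *Let $\delta\in[0,1)$. The pair $(\lambda,d)$ is $\delta$-unique if and only if*
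$$d\,g(y)\le(1-\delta)\,\ell(\lambda e^{-dy})\qquad\text{for all }y\in[0,\log(1+\lambda)].\tag{2}$$

Lemma 6 and Theorem 2 are proved in Section 6.

### 2.2 $\delta$-uniqueness and the effect of deleting a vertex

Let $H$ be an induced subgraph of $G$. Let $Z_H:=\sum_I b^{|I\cap L|}\lambda^{|I\cap R|}$, summed over the independent sets of $H$. This is the partition function with fugacity $b$ on $L$ and $\lambda$ on $R$. For a vertex $z$ of $H$, put
$$y_H(z):=\log\frac{Z_H}{Z_{H-z}}\ \ge0 .$$
A dot denotes the operator $b\,\partial/\partial b$. Thus $\dot y_H(z)$ is the amount by which the expectation of $|I\cap L|$ drops when $z$ is deleted.

**Lemma 7.** *Let $\delta\in(0,1)$, let $(\lambda,d)$ be $\delta$-unique, and let $b\ge\lambda$. For every induced subgraph $H$ and every vertex $v\in L$ of $H$,*
$$\dot y_H(v)\le\eta(b):=\frac{b}{1+b}\left(1+\frac{\kappa}{\sqrt{1+b}}\right).$$

Lemma 7 is proved in Section 7. The function $(\eta(b)-1)/b$ is integrable at infinity, which is why no subcritical regime needs separate treatment.

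### 2.3 Covariance inequalities for increasing functions

We move any isolated vertices of $R$ into $L$, which changes neither $\mu$ nor the dynamics. We write $\Gamma_z$ for the neighborhood of $z$, and $\Gamma_z^+:=\Gamma_z\cup\{z\}$.

Encode an independent set $I$ by $X:=(L\setminus I)\cup(R\cap I)$. The state space and the distribution become
$$\Omega=\{X\subseteq V:\ \Gamma_u\subseteq X\text{ for all }u\in X\cap R\},\qquad \mu(X)\propto\lambda^{|X\cap R|-|X\cap L|}.$$
The family $\Omega$ contains $\varnothing$ and $V$, and is closed under unions and intersections. A function on $\Omega$ is *increasing* if it is nondecreasing with respect to inclusion. Let $X_z$ be the indicator of $z\in X$, and set
$$N(X):=|X\cap L|,\qquad M(X):=N(X)+\lambda\sum_{u\in R}\deg(u)\,X_u,$$
$$\mathcal D(f):=\frac{\lambda}{1+\lambda}\sum_{v\in L}\mathbb E\bigl[f(X)-f(X\setminus\Gamma_v^+)\bigr].$$
For functions on $\Omega$, expectations and covariances without a subscript refer to $\mu$.

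**Lemma 8.** *Let $\delta\in(0,1)$ and let $(\lambda,d)$ be $\delta$-unique. Then every increasing $f$ satisfies $\operatorname{Cov}(f,N)\le e^{2\kappa}\,\mathcal D(f)$.*

Lemma 8 is proved in Section 8. The next lemma, proved in Section 9, transfers it from $L$ to the whole graph. The weights $\deg(u)$ in $M$ are chosen so that the degrees in $R$ cost nothing in this step. Let $P$ be the transition matrix of the Glauber dynamics, and let $\mathcal E(f,h):=\mathbb E[(f-Pf)\,h]$ be its Dirichlet form.

**Lemma 9.** *For every $\lambda>0$ and every increasing $f$:*

1. $\operatorname{Cov}(f,M)\le2\Delta(1+\lambda)^{\Delta+1}\operatorname{Cov}(f,N)$;
2. $\mathcal D(f)\le(1+\lambda)^{\Delta}\,n\,\mathcal E(f,M)$.

### 2.4 Rapid mixing, a fast sampler, and proofs of Theorems 3 and 4

We first check the bound on $\tau$ in Theorem 3. It is immediate for $\Delta=2$. For $\Delta\ge3$, take $w=d$ in Definition 1 and let $x>0$ solve $x(1+x)^d=\lambda$. Then $F(x)=x$ and $F'(x)=(dx/(1+x))^2\le1$. So $x\le1/(d-1)$, and hence $\lambda\le\lambda_c(\Delta)$. By (1), $\Delta\lambda\le12$ and $(1+\lambda)^\Delta\le e^{12}$, whence $\tau\le\Delta e^{O(1/\delta)}$.

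*Proof of Theorem 4.* By Lemmas 8 and 9, every increasing $f$ satisfies $\operatorname{Cov}(f,M)\le\tau n\,\mathcal E(f,M)$. Therefore
$$\operatorname{Cov}(Pf,M)=\operatorname{Cov}(f,M)-\mathcal E(f,M)\le\Bigl(1-\frac1{\tau n}\Bigr)\operatorname{Cov}(f,M).$$
The operator $P$ preserves increasing functions (Section 5), so this inequality can be iterated. Apply it to the increasing, mean-zero function
$$f_0:=\frac{\mathbf 1[X=V]}{\mu(V)}-\frac{\mathbf 1[X=\varnothing]}{\mu(\varnothing)},$$
for which $\operatorname{Cov}(f_0,M)=M(V)\le(1+\Delta\lambda)n$.

Let $X^+_t\supseteq X^-_t$ be the chains started at $V$ and $\varnothing$ under the monotone coupling of Section 5. By reversibility,
$$\mathbb E\bigl[M(X_t^+)-M(X_t^-)\bigr]=\operatorname{Cov}(f_0,P^tM)=\operatorname{Cov}(P^tf_0,M)\le e^{-t/(\tau n)}(1+\Delta\lambda)\,n .$$
If $X_t^+\ne X_t^-$, then $M(X_t^+)-M(X_t^-)\ge\min\{1,\lambda\}$, because $R$ has no isolated vertices. Hence $\Pr[X_T^+\ne X_T^-]\le\varepsilon$. Every other copy of the chain, including a stationary one, stays between these two. So $t_{\rm mix}(\varepsilon)\le T$.

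For the last assertion, apply this bound with $\delta/10$, as Theorem 2 permits, and use the estimates on $\Delta\lambda$ and $\tau$ above. ∎

*Proof of Theorem 3.* Run the Glauber dynamics for $T$ steps from the empty independent set. For each $u\in R$, store the number of its occupied neighbors. An update in $R$ reads one counter. An update in $L$ inspects at most $\Delta$ neighbors and adjusts their counters. The total time is $O(\Delta T)$, and Theorem 4 bounds the error. ∎

## 3 Related works and discussions

**The bipartite hardcore model.** The closest earlier work is [CLY23]. From it we take the statements, the definition of $\delta$-uniqueness, and the idea of raising the fugacity on $L$ while pinning vertices of $L$ to be unoccupied. The recursion in Section 7 is Weitz's [Wei06]. Measuring errors relative to $\log(1+x)$, and symmetrizing by Jensen's inequality, are due to Liu and Lu [LL15].

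Up to a change of variables, $d\,g(y)/\ell(\lambda e^{-dy})$ is the contraction rate studied in [LL15, CLY23]. Our contribution to this part is the direct proof of Lemma 6 and the convexity proof of Theorem 2. Ju, Liu and Yin [JLY26] also use the two-step symmetrization to bound the response of marginals to the fugacities. They work near criticality, with a degree bound on all vertices.

**Later mixing bounds.** Fix $\Delta\ge3$ and $\lambda<\lambda_c(\Delta)$. When the degrees in $R$ are $O(\Delta)$, Chen and Feng [CF24] prove $O(n)$ relaxation time, and $\widetilde O(n)$ mixing from the state $I=L$. With no restriction on $R$, Feng and Yang [FY25] prove $\widetilde O(n^2)$ mixing from the state $I=R$. They also obtain a nearly linear time sampler from the Glauber dynamics on the marginal distribution on $L$. Their argument uses entropic independence, a mixing estimate for tilted distributions, and a monotone comparison with the field dynamics.

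For the worst initial state and unrestricted degrees in $R$, we know of no earlier improvement on the nearly cubic bound of [CLY23]. The order $n\log n$ given by Theorem 4 is already needed for graphs without edges.

**Field dynamics and localization.** The interpolation in Section 8 is the one underlying the field dynamics [CFYZ21] and the negative-fields localization of Chen and Eldan [CE22]. Identity (7) is a bilinear version of the formula for the decay of variance along that process. Integrating a parameter-dependent correlation bound along an interpolation is also a known idea [CE22, BD24, CCYZ25].

The closest precedent for Section 8 is [CCC+25, Theorem 1.16 and Lemma 1.18]. There the integration is continued to the limit in which the field dynamics becomes a single-site chain. Miao and Yin [MY26] extend this approach to a log-Sobolev bound, under spectral stability and marginal bounds.

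What we add is to track $\operatorname{Cov}(f,N)$ for increasing $f$, in place of variance or entropy. This needs only a bound on the scalar $\dot y_H(v)$, and it yields the mixing time without a loss of $\log(1/\min\mu)$. Working with increasing densities and test functions follows Peres and Winkler [PW13] and Fill and Kahn [FK13]. Coupling from the two extreme states is classical [PW96], and Lemma 9(2) is a standard path comparison.

**Scope.** We prove the three main theorems of [CLY23], and Remark 11 recovers its threshold for unequal fugacities. We do not rederive its auxiliary results, such as the system of equations for gapped thresholds, spectral independence, or the entropy decay of the field dynamics.

## 4 Organization of the paper

Section 5 recalls two facts about monotonicity. Section 6 proves Lemma 6 and Theorem 2. Sections 7, 8 and 9 prove Lemmas 7, 8 and 9, respectively.

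## 5 Preliminaries

Logarithms are natural. We abbreviate $A\cup\{z\}$ and $A\setminus\{z\}$ by $A+z$ and $A-z$.

**The FKG inequality.** We use the following special case of [FKG71]. *Let $\Omega'$ be a nonempty family of subsets of a finite set, closed under unions and intersections. Let $\pi(X)\propto\prod_{z\in X}\beta_z$ on $\Omega'$, with all $\beta_z>0$. Then $\operatorname{Cov}_\pi(f,h)\ge0$ for all increasing $f$ and $h$.*

This applies to $\mu$. It still applies after changing fugacities or conditioning on feasible values of some $X_z$.

**Glauber dynamics.** Let $a_z=1/(1+\lambda)$ for $z\in L$, and $a_z=\lambda/(1+\lambda)$ for $z\in R$. In our encoding, a step picks $z\in V$ uniformly. It proposes $X+z$ with probability $a_z$ and $X-z$ otherwise, and accepts if the proposal lies in $\Omega$. The chain is reversible with respect to $\mu$.

The *monotone coupling* uses the same $z$ and the same coin for all copies. It preserves the relation $X\subseteq Y$. Indeed, if $X+z\in\Omega$, then $Y+z=Y\cup(X+z)\in\Omega$. If $Y-z\in\Omega$, then $X-z=X\cap(Y-z)\in\Omega$. In particular, $Pf$ is increasing whenever $f$ is.

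## 6 Uniqueness condition for the bipartite hardcore model

**Fact 10.** *The function $g$ is concave on $[0,\log(1+\lambda)]$. The function $s\mapsto\ell(e^s)$ is strictly increasing and convex. Moreover, $0\le x\ell'(x)/\ell(x)\le1/2$ for all $x>0$.*

*Proof.* The function $g$ is continuous at $0$, and differentiation gives
$$g'(y)=e^{-y}\log\frac{\lambda}{e^y-1}-1,\qquad x\ell'(x)=1-\frac{\log(1+x)}{x}.\tag{3}$$
Both factors in the first term of $g'$ are nonnegative and decreasing, so $g$ is concave. The expression for $x\ell'(x)$ is positive and increasing in $x$, which gives the second claim. Finally, $\log(1+x)\ge2x/(2+x)$ implies
$$\frac{x\ell'(x)}{\ell(x)}=\frac1{1+x}\left(\frac{x}{\log(1+x)}-1\right)\le\frac{x}{2(1+x)}\le\frac12 .\qquad∎$$

*Proof of Lemma 6.* Let $x$ be a fixpoint of $F$ for some $w>0$. Put $r=\lambda(1+x)^{-w}$ and $y=\log(1+r)$. Then $0<y<\log(1+\lambda)$, and
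$$x=\lambda e^{-dy},\qquad w=\frac{\log(\lambda/r)}{\log(1+x)}.$$
Conversely, take any $y$ in this open interval and put $r=e^y-1$. These two formulas then define $x>0$ and $w>0$ with $F(x)=x$. At such a fixpoint,
$$F'(x)=dw\cdot\frac{r}{1+r}\cdot\frac{x}{1+x}=\frac{d\,g(y)}{\ell(\lambda e^{-dy})}.$$
At the two endpoints of the interval $g$ vanishes, and (2) is trivial. ∎

*Proof of Theorem 2.* First let $\lambda=\lambda_c:=\lambda_c(\Delta)$. By Fact 10, the function
$$\varphi(y):=\ell(\lambda e^{-dy})-d\,g(y)$$
is convex on $[0,\log(1+\lambda)]$. Put $x_*=1/(d-1)$ and $y_*=\log(1+x_*)$. Then $\lambda_c=x_*e^{dy_*}>x_*$, so $y_*$ lies inside this interval. Also $1-e^{-y_*}=1/d$. Using (3),
$$\varphi(y_*)=dy_*-dy_*=0,\qquad \varphi'(y_*)=-d\bigl(1-(d-1)y_*\bigr)-d\bigl((d-1)y_*-1\bigr)=0 .$$
Hence $\varphi\ge0$.

For general $\lambda\le\lambda_c$, parametrize $y=\log(1+\lambda e^{-t})$ by $t>0$. Write
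$$q=\frac{\lambda e^{-t}}{1+\lambda e^{-t}},\qquad x=\lambda(1+\lambda e^{-t})^{-d},\qquad U(\lambda,t):=\frac{d\,g(y)}{\ell(x)}=\frac{d\,t\,q}{\ell(x)}.$$
We have just shown that $U(\lambda_c,t)\le1$. By Fact 10, and since $1-dq\le1-q$, at fixed $t$ we have
$$\frac{\partial\log U}{\partial\log\lambda}=(1-q)-\frac{x\ell'(x)}{\ell(x)}(1-dq)\ \ge\ \frac{1-q}{2}\ \ge\ \frac1{2(1+\lambda)}\ \ge\ \frac1{10}.$$
The last step uses $\lambda_c\le4$, from (1). Integrating from $\lambda\le(1-\delta)\lambda_c$ to $\lambda_c$ gives
$$U(\lambda,t)\le(\lambda/\lambda_c)^{1/10}\le(1-\delta)^{1/10}\le1-\delta/10 .$$
Lemma 6 completes the proof. ∎

**Remark 11.** Suppose the fugacity on $R$ is $\alpha$, so that $\alpha$ replaces the inner $\lambda$ in $F$. Lemma 6 holds with the same proof for any real $d\ge1$, with $\alpha$ replacing $\lambda$ in $g$ and in the range of $y$. For $dw>1$, put
$$x_*=\frac{d+1}{dw-1},\qquad r_*=\frac{w+1}{dw-1},\qquad \lambda=x_*(1+r_*)^d,\qquad\alpha=r_*(1+x_*)^w .$$
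The identities $dw\,r_*/(1+r_*)=(1+x_*)/x_*$ and $w/(1+r_*)=1/x_*$ say that $\varphi=\varphi'=0$ at $y=\log(1+r_*)$. So these parameters are $0$-unique.

The ratio $d\,g(y)/\ell(\lambda e^{-dy})$ is strictly increasing in $\alpha$ and strictly decreasing in $\lambda$ at interior $y$. Hence $0$-uniqueness persists for larger $\lambda$ and smaller $\alpha$. It fails if either is moved in the opposite direction with the other fixed. This is [CLY23, Theorem 7].

## 7 Correlation decay analysis

In this section we prove Lemma 7.

### 7.1 The recursion

Let $v\in L$ have neighbors $u_1,\dots,u_k$ in $H$. Put $H_i=H-\{v,u_1,\dots,u_{i-1}\}$ and $y_i=y_{H_i}(u_i)$. We have $Z_H=Z_{H_1}+bZ_{H_{k+1}}$, and the ratio $Z_{H_{k+1}}/Z_{H_1}$ telescopes. This gives
$$y_H(v)=\log(1+x),\qquad x:=b\,e^{-(y_1+\dots+y_k)}.\tag{4}$$
Apply the same argument to $u_i$, whose neighbors in $H_i$ we call $v_{i1},v_{i2},\dots$. It gives
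$$y_i=\log(1+\lambda e^{-t_i}),\qquad t_i:=\sum_jy_{H_{ij}}(v_{ij}),$$
where $H_{ij}=H_i-\{u_i,v_{i1},\dots,v_{i,j-1}\}$. Note that $0<y_i\le\log(1+\lambda)$. Also, $v_{ij}$ has at most $d$ neighbors in $H_{ij}$, because $u_i$ has been deleted.

Put $p=x/(1+x)$ and $q_i=1-e^{-y_i}$. Differentiating the two recursions gives
$$\dot y_H(v)=p\Bigl(1+\sum_{i=1}^kq_i\,\dot t_i\Bigr).\tag{5}$$
We will also use the identities $q_it_i=g(y_i)$ and $p\,\ell(x)=y_H(v)$.

### 7.2 Contraction

We claim that
$$\dot y_H(v)\le y_H(v)/\delta\qquad\text{whenever }v\in L\text{ has at most }d\text{ neighbors in }H.\tag{6}$$
We use induction on the number of vertices of $H$. The induction hypothesis gives $\dot t_i\le t_i/\delta$ for each $i$. It is not needed when $k=0$, which covers the base case.

Pad $y_1,\dots,y_k$ with zeros to a list of $d$ numbers, and let $\bar y$ be their mean. Use in turn the concavity of $g$, Lemma 6, and the monotonicity of $\ell$ together with $b\ge\lambda$:
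$$\sum_iq_it_i=\sum_ig(y_i)\le d\,g(\bar y)\le(1-\delta)\,\ell(\lambda e^{-d\bar y})\le(1-\delta)\,\ell(x).$$
Since $p\le\log(1+x)=y_H(v)$, equation (5) yields
$$\dot y_H(v)\le y_H(v)+\frac{1-\delta}{\delta}\,y_H(v)=\frac{y_H(v)}{\delta}.$$
This proves (6).

### 7.3 Boundedness

Now let $k\le\Delta$ be arbitrary. By (6) we still have $\dot t_i\le t_i/\delta$. If $t_i\neq0$, then the sum defining $t_i$ has at least one term. Applying (4) to that term gives
$$e^{t_i}\ge1+b(1+\lambda)^{-d}\ge(1+b)(1+\lambda)^{-d}.$$
Since $te^{-t/2}\le1$ for $t\ge0$, we obtain
$$q_it_i\le\lambda t_ie^{-t_i}\le\lambda e^{-t_i/2}\le\frac{\lambda(1+\lambda)^{d/2}}{\sqrt{1+b}}.$$
The resulting bound on $q_it_i$ is trivial when $t_i=0$. Substituting it and $p\le b/(1+b)$ into (5) proves Lemma 7. ∎

## 8 Covariance decay on one side

In this section we prove Lemma 8.

**The interpolation.** For $\theta\in[0,1]$, $A\subseteq L$ and $h:\Omega\to\mathbb R$, define
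$$W_A[h]:=\sum_{X\in\Omega:\,X\supseteq A}\mu(X)\,\theta^{N(X)-|A|}\,h(X),\qquad W_A:=W_A[1],\qquad\mathbb E_Ah:=\frac{W_A[h]}{W_A},$$
with $0^0=1$. Let $\operatorname{Cov}_A$ be the corresponding covariance. Each $W_A[h]$ is a polynomial in $\theta$, and $W_A>0$ on all of $[0,1]$ because $A\in\Omega$.

For $\theta>0$, the expectation $\mathbb E_A$ is that of the hardcore model on $G-A$ with fugacity $b=\lambda/\theta$ on $L$ and $\lambda$ on $R$. For $\theta=0$, it is that of $\mu$ conditioned on $X\cap L=A$.

Below, $v\notin A$ means $v\in L\setminus A$. Differentiation and the binomial theorem give, respectively,
$$\frac{\partial}{\partial\theta}W_A[h]=\sum_{v\notin A}W_{A+v}[h],\qquad\sum_{A\subseteq L}(1-\theta)^{|A|}W_A[h]=\mathbb Eh .$$
Fix an increasing $f$, put $Q_A:=W_A[f]\,W_A[N]/W_A$, and consider the smooth function
$$c(\theta):=\sum_A(1-\theta)^{|A|}W_A\operatorname{Cov}_A(f,N)=\mathbb E[fN]-\sum_A(1-\theta)^{|A|}Q_A.$$
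We have $c(1)=\operatorname{Cov}(f,N)$. We also have $c(0)=0$, because $N$ is constant once $X\cap L$ is given.

**The derivative.** By the quotient rule,
$$Q_A'=\sum_{v\notin A}W_{A+v}\bigl(\mathbb E_{A+v}f\cdot\mathbb E_AN+\mathbb E_Af\cdot\mathbb E_{A+v}N-\mathbb E_Af\cdot\mathbb E_AN\bigr).$$
Differentiating the factors $(1-\theta)^{|A|}$ contributes the following to $c'$:
$$\sum_{A\neq\varnothing}|A|(1-\theta)^{|A|-1}Q_A=\sum_A(1-\theta)^{|A|}\sum_{v\notin A}W_{A+v}\,\mathbb E_{A+v}f\cdot\mathbb E_{A+v}N .$$
Subtracting $\sum_A(1-\theta)^{|A|}Q_A'$, we get
$$c'(\theta)=\sum_A(1-\theta)^{|A|}\sum_{v\notin A}W_{A+v}\,(\mathbb E_{A+v}f-\mathbb E_Af)\,(\mathbb E_{A+v}N-\mathbb E_AN).\tag{7}$$

**The value at $\theta=0$.** Here the last factor in (7) equals $1$. Given $X\cap L$, the vertices $u\in R$ with $\Gamma_u\subseteq X$ belong to $X$ independently with probability $\lambda/(1+\lambda)$, and the other vertices of $R$ are absent. So if $X$ has the conditional law given $X\cap L=A+v$, then $X\setminus\Gamma_v^+$ has the conditional law given $X\cap L=A$. Therefore
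$$c'(0)=\sum_{v\in L}\mathbb E\Bigl[X_v\bigl(f(X)-f(X\setminus\Gamma_v^+)\bigr)\Bigr]=\frac{1+\lambda}{\lambda}\,\mathcal D(f)\ge0.\tag{8}$$
The factor $X_v$ can be dropped because $X\setminus\Gamma_v^+=X$ when $v\notin X$.

**The differential inequality.** Let $\theta>0$ and $v\notin A$. Since $\theta W_{A+v}[h]=W_A[hX_v]$, the FKG inequality gives
$$\theta\,W_{A+v}(\mathbb E_{A+v}f-\mathbb E_Af)=W_A\operatorname{Cov}_A(f,X_v)\ge0 .$$
Since $N=|L|-|I\cap L|$, Lemma 7 with $b=\lambda/\theta$ gives
$$\mathbb E_{A+v}N-\mathbb E_AN=\dot y_{G-A}(v)\le\eta(\lambda/\theta).$$
Finally, $\sum_{v\notin A}\operatorname{Cov}_A(f,X_v)=\operatorname{Cov}_A(f,N)$. Substituting these three facts into (7), we obtain
$$\theta\,c'(\theta)\le\eta(\lambda/\theta)\,c(\theta),\qquad\text{that is,}\qquad\Bigl(\frac{c(\theta)}{\theta}\Bigr)'\le\frac{\eta(\lambda/\theta)-1}{\theta}\cdot\frac{c(\theta)}{\theta}.$$
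As $\theta\to0$, we have $c(\theta)/\theta\to c'(0)$. The coefficient on the right is absolutely integrable, and
$$\int_0^1\frac{\eta(\lambda/\theta)-1}{\theta}\,\mathrm d\theta=\int_\lambda^\infty\left(\frac{\kappa}{(1+b)^{3/2}}-\frac1{b(1+b)}\right)\mathrm db\le2\kappa+\log\frac{\lambda}{1+\lambda}.$$
Integrating the differential inequality and using (8) gives
$$\operatorname{Cov}(f,N)=c(1)\le e^{2\kappa}\frac{\lambda}{1+\lambda}\,c'(0)=e^{2\kappa}\,\mathcal D(f).\qquad∎$$

## 9 Comparison with the Glauber dynamics on both sides

In this section we prove Lemma 9.

*Proof of part 1.* Let $v\in L$ and $u\in\Gamma_v$. The event $X_v=0$ implies $X_u=0$. Applying FKG to $\mu(\,\cdot\mid X_u=0)$ and then to $\mu$ gives
$$\mathbb E[f\mid X_v=0]\le\mathbb E[f\mid X_u=0]\le\mathbb Ef .$$
Consequently,
$$\operatorname{Cov}(f,X_u)=\mu(X_u=0)\bigl(\mathbb Ef-\mathbb E[f\mid X_u=0]\bigr)\le\mathbb Ef-\mathbb E[f\mid X_v=0]=\frac{\operatorname{Cov}(f,X_v)}{\mu(X_v=0)}.$$

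The event $X_v=0$ means that $v$ is occupied. Conditioned on the states of any other vertices, a vertex is unoccupied with probability at least $1/(1+\lambda)$. So all neighbors of $v$ are unoccupied with probability at least $(1+\lambda)^{-\Delta}$, and $\mu(X_v=0)\ge\lambda(1+\lambda)^{-\Delta-1}$. Summing over the edges of $G$,
$$\lambda\sum_{u\in R}\deg(u)\operatorname{Cov}(f,X_u)=\lambda\sum_{v\in L}\sum_{u\in\Gamma_v}\operatorname{Cov}(f,X_u)\le\Delta(1+\lambda)^{\Delta+1}\operatorname{Cov}(f,N).$$
Adding $\operatorname{Cov}(f,N)\ge0$ to both sides proves part 1. ∎

*Proof of part 2.* For $z\in V$, let
$$D_z:=\sum_{Y\in\Omega:\ z\in Y,\ Y-z\in\Omega}\mu(Y)\bigl(f(Y)-f(Y-z)\bigr).$$
Every term is nonnegative. The move $Y\to Y-z$ has probability $(1-a_z)/n$. It lowers $M$ by $1$ if $z\in L$, and by $\lambda\deg(z)$ if $z\in R$. By reversibility,
$$n\,\mathcal E(f,M)=\frac{\lambda}{1+\lambda}\Bigl(\sum_{v\in L}D_v+\sum_{u\in R}\deg(u)D_u\Bigr)=\frac{\lambda}{1+\lambda}\sum_{v\in L}\sum_{z\in\Gamma_v^+}D_z .\tag{9}$$

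Fix $v\in L$. List $\Gamma_v$ as $z_1,\dots,z_k$, and put $z_{k+1}=v$. For $X\in\Omega$, the sets $Y_i=X\setminus\{z_1,\dots,z_{i-1}\}$ with $1\le i\le k+2$ all lie in $\Omega$, and
$$f(X)-f(X\setminus\Gamma_v^+)=\sum_{i=1}^{k+1}\bigl(f(Y_i)-f(Y_i-z_i)\bigr).$$
Fix $i\le k+1$ and $Y\in\Omega$. Any $X$ with $Y_i=Y$ is obtained from $Y$ by adding a subset of $\{z_1,\dots,z_{i-1}\}\subseteq R$. These $X$ have total measure at most $(1+\lambda)^{\Delta}\mu(Y)$. Hence
$$\mathbb E\bigl[f(X)-f(X\setminus\Gamma_v^+)\bigr]\le(1+\lambda)^{\Delta}\sum_{z\in\Gamma_v^+}D_z .$$
Summing over $v\in L$ and using (9) proves part 2. ∎
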